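# The efficiency of trace regularization in coherence retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace regularization recovers a mutual intensity $X$ by adding a penalty $\mu\operatorname{tr}(RX)$ to a semidefinite least-squares problem. We ask how much it loses against the best possible reconstruction. For an ideal apparatus and fields of arbitrary rank with $\operatorname{tr}(RX)\le E$, we determine the exact small-noise worst-case mean squared error of both. With the gradient regularizer, their ratio is $(9\pi^2/32)^{1/3}\approx1.405$ in one transverse dimension and $\sqrt3$ in two, whatever the aperture. The penalty that matches the prior is not the best one: halving it on the low modes reduces these ratios to $(3\pi/8)^{2/3}\approx1.115$ and $\sqrt{3/2}$. In two dimensions, $\sqrt{3/2}$ is optimal among all penalty matrices chosen without knowledge of $E$. The nuclear norm, however tuned, loses a power of the noise level.

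## 1. Introduction

A partially coherent optical field is described by its mutual intensity, a positive semidefinite operator $X$ whose eigenvalues are the powers of the coherent modes. *Coherence retrieval* estimates $X$ from noisy intensity measurements $b\approx\mathscr A(X)$. Bao, Barbastathis, Ji, Shen and Zhang [1] proposed to do so by solving
$$\min_{X\succeq0}\ \tfrac12\|\mathscr A(X)-b\|_2^2+\mu\operatorname{tr}(RX).\tag{1.1}$$
The matrix $R$ represents a virtual optical system and expresses prior knowledge. The identity gives the nuclear norm penalty of [12], while a discrete Laplacian favors smooth fields. To compare such choices, the authors of [1] considered an ideal apparatus, for which (1.1) has a closed-form solution. They observed numerically that a smoothness penalty outperforms the nuclear norm, which in turn outperforms no penalty. Their theorems concern the convergence of the solver.

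This comparison suggests two questions. If all we know is that $\operatorname{tr}(RX)\le E$, how far is (1.1) from the best possible estimator? And is $R$ itself the best virtual system to use? We study both in the limit of small noise, for the ideal apparatus of [1] and with no assumption on rank.

The model for exact results of this kind is Pinsker's theorem [10], by which a linear filter is asymptotically minimax on a Sobolev ellipsoid. Matsuda [9] extended it to vector-valued sequences with a known matrix weight. Lahiry and Nussbaum [8] proved a version for pure quantum states, the analogue of fully coherent fields, under quantum measurements. For finite matrices of low rank, Koltchinskii and Xia [7] obtained minimax rates, and Donoho and Gavish [4] found the exact worst-case risk of nuclear norm denoising. Our prior also appears in the estimation of covariance functions [2], where Wong and Zhang [13] studied a penalty of the form (1.1). Their bounds, for a different sampling model, give rates up to logarithmic factors. The scalar precedent for our efficiency question is the comparison of smoothing splines with minimax splines [3].

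These results do not give constants for our class, which contains fields of infinite rank and on which no linear estimator attains even the optimal rate. Our main tool is a linearization of the projection onto the semidefinite cone that needs no spectral gap at zero.

Section 2 sets up the model, Section 3 states the theorems, and Section 4 evaluates them for the gradient regularizer. The longer proofs are in the appendices.

## 2. The trace-regularized model for an ideal apparatus

We work in an eigenbasis $e_1,e_2,\dots$ of $R$, with eigenvalues $0<r_1\le r_2\le\cdots$.

**Assumption 2.1.** There are $\kappa>0$ and $0<p\le1$ such that $\#\{n:r_n\le t\}\sim\kappa t^p$ as $t\to\infty$. Equivalently, $r_n\sim(n/\kappa)^{1/p}$.

This assumption is in force throughout. The main example is the Dirichlet Laplacian on a bounded aperture in dimension $d\in\{1,2\}$, the continuum form of the tridiagonal gradient regularizer in [1]. Then $\operatorname{tr}(RX)$ is the mean of $\int|\nabla U|^2$ over realizations $U$ of the field, and Weyl's law gives $p=d/2$.

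The unknown belongs to
$$\mathcal C_E=\Big\{X\succeq0:\ \operatorname{tr}RX=\sum_nr_nX_{nn}\le E\Big\}.$$
The ideal apparatus returns
$$Y=X+\sigma G,$$
where $G$ is an infinite array from the Gaussian unitary ensemble (GUE). Thus $G$ is Hermitian, with independent standard real Gaussians on the diagonal and standard complex Gaussians above it.

Write $X_N$ for the leading $N\times N$ block of $X$, padded with zeros when needed. Write $M_+$ for the projection of a Hermitian matrix onto the semidefinite cone. With $N$ basis functions and penalty $\operatorname{tr}(PX)$, the solution of (1.1) is
$$\hat X=(Y_N-P)_+.\tag{2.1}$$
The natural scale of the squared error turns out to be
$$h=\sigma^{2/(1+p)}.$$
Fix $m>0$ and $\alpha\in[\frac12,1]$, and put $\mu=mh$. We denote by $\hat X^{\alpha,m}$ the estimator (2.1) with $P=\operatorname{diag}(\pi_1,\dots,\pi_N)$, where
$$\pi_n=\begin{cases}\alpha\mu r_n,&r_n\le h^{-3/4},\\ \mu r_n,&r_n>h^{-3/4}.\end{cases}\tag{2.2}$$
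Here $N=N(\sigma)$ is any choice with $hr_N\to\infty$ and $\log N=O(\log(1/h))$. The case $\alpha=1$ is the *matched* penalty $\mu R$ of (1.1). We call $\alpha=\frac12$ the *halved* penalty.

## 3. Risk analysis

### 3.1. Notation and definitions

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator or Euclidean norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\mathbb B(X,\delta)$ is the Frobenius ball in $\mathcal C_E$. Limits are as $\sigma\to0$ unless stated otherwise. Constants $c,C$ may depend on fixed parameters, but not on $\sigma$ or $N$.

**Definition 3.1.** For $\mathcal B\subseteq\mathcal C_E$, let
$$\rho(\hat X,\mathcal B)=h^{-1}\sup_{X\in\mathcal B}\mathbb E\|\hat X-X\|_F^2,\qquad\rho(\mathcal B)=\inf_{\hat X}\rho(\hat X,\mathcal B),$$
where the infimum is over all measurable functions of $Y$. The *upper local risk* of $\hat X$ at $X$ is
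$$\lim_{\delta\to0}\limsup_{\sigma\to0}\rho(\hat X,\mathbb B(X,\delta)).$$
We call it the *local risk* if $\liminf$ gives the same value. The *local minimax risk* is defined in the same way from $\rho(\mathbb B(X,\delta))$.

Put
$$v=\Gamma(1+p)\Gamma(2-p),\qquad v_0=\frac1{(1+p)(1+2p)},\qquad Z=\begin{cases}\big(\operatorname{tr}R^{-p/(1-p)}\big)^{1-p},&p<1,\\1/r_1,&p=1.\end{cases}$$
The constant $Z$ is finite by Assumption 2.1. Our risks will be built from functions of the following form.

**Proposition 3.2.** *For $a,b>0$, let $f_m(X)=am(E-\operatorname{tr}RX)+bm^{-p}\operatorname{tr}X^p$. Then*
$$\inf_{m>0}f_m(X)=(1+p)\big[b(a/p)^p(E-\operatorname{tr}RX)^p\operatorname{tr}X^p\big]^{1/(1+p)},$$
$$\min_m\max_{\mathcal C_E}f_m=\max_{\mathcal C_E}\inf_mf_m=(1+p)\big[b(a/p)^pZ(E/2)^{2p}\big]^{1/(1+p)}.$$
*The minimum is attained at $m^{1+p}=pbZ(E/2)^{p-1}/a$. The maximizers of $\inf_mf_m$ are the fields with $\operatorname{tr}RX=E/2$ that are proportional to $R^{-1/(1-p)}$ if $p<1$, or supported on the lowest eigenspace of $R$ if $p=1$.*

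*Proof.* The first formula is calculus. Jensen's and Hölder's inequalities give
$$\operatorname{tr}X^p\le\sum_nX_{nn}^p\le Z(\operatorname{tr}RX)^p,$$
with equality exactly for fields of the stated shape. Hence $\max f_m$ is the maximum of $am(E-e)+bZm^{-p}e^p$ over $e\in[0,E]$. This function is convex in $m$ and concave in $e$. Both partial derivatives vanish at $e=E/2$ and the stated $m$, so that point is a saddle. ∎

### 3.2. The risk of trace regularization

**Theorem 3.3.** *The local risk of $\hat X^{\alpha,m}$ at $X\in\mathcal C_E$ is*
$$F^\alpha_m(X)=\alpha m(E-\operatorname{tr}RX)+2\kappa vm^{-p}\operatorname{tr}X^p.$$
*Moreover, $\rho(\hat X^{\alpha,m},\mathcal C_E)\to\max_{\mathcal C_E}F^\alpha_m$.*

*Proof.* See Appendix A. ∎

*Remark.* The second term is the noise picked up by the coherent modes of $X$. The first is the largest bias that the unspent energy can cause near $X$. It is attained by adding one faint, incoherent mode with $r_n\asymp h^{-1/2}$, which the penalty erases. This is why a lighter penalty on those modes helps.

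### 3.3. The minimax risk

**Theorem 3.4.** *The local minimax risk at $X\in\mathcal C_E$ is $\Phi(X)=\inf_{m>0}\Psi_m(X)$, where*
$$\Psi_m(X)=2m(E-\operatorname{tr}RX)+2\kappa v_0m^{-p}\operatorname{tr}X^p.$$
*Moreover,*
$$\rho(\mathcal C_E)\to\max_{\mathcal C_E}\Phi=\left[\frac2{1+2p}\Big(\frac{1+p}{2p}\Big)^p\kappa ZE^{2p}\right]^{1/(1+p)}.$$

*Proof.* See Appendix B. ∎

Combining the two theorems with Proposition 3.2 gives the efficiency of trace regularization.

**Corollary 3.5.** *Let*
$$\gamma(p,\alpha)=\big[(\alpha/2)^p(1+2p)\Gamma(2+p)\Gamma(2-p)\big]^{1/(1+p)}.$$
*Then $\inf_mF^\alpha_m(X)=\gamma(p,\alpha)\Phi(X)$ for every $X\in\mathcal C_E$, and*
$$\min_{m>0}\ \lim_{\sigma\to0}\frac{\rho(\hat X^{\alpha,m},\mathcal C_E)}{\rho(\mathcal C_E)}=\gamma(p,\alpha).$$

### 3.4. The choice of virtual system

We now allow any size $N$ and any deterministic Hermitian matrix $P$ in (2.1). Both may depend on $\sigma$, and $P$ need not commute with $R$. No such choice improves on the halved penalty by a uniform factor.

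**Theorem 3.6.** *Let $\frac13\le p\le1$ and $m>0$. Suppose that, for every $E>0$, one and the same estimator of the form (2.1) has upper local risk at most $\gamma F^{1/2}_m(X)$ at every $X=\lambda e_1e_1^*\in\mathcal C_E$. Then $\gamma\ge1$.*

*Proof.* See Appendix C. ∎

**Corollary 3.7.** *Let $p=1$. Every estimator (2.1) with $N$ and $P$ independent of $E$ satisfies*
$$\sup_{E>0}\ \limsup_{\sigma\to0}\frac{\rho(\hat X,\mathcal C_E)}{\rho(\mathcal C_E)}\ge\sqrt{3/2}.$$
*The halved penalty with $\mu=2\sigma\sqrt{\kappa/r_1}$ attains this ratio for every $E$.*

*Proof.* For $m=2\sqrt{\kappa/r_1}$, we have $F^{1/2}_m\le E\sqrt{\kappa/r_1}$, with equality at every $\lambda e_1e_1^*$. Also $\rho(\mathcal C_E)\to E\sqrt{2\kappa/(3r_1)}$. Apply Theorems 3.3 and 3.6. ∎

*Remark.* This gap is specific to trace regularization. For $p=1$, the estimators of Appendix B do not use $E$ either, and their ratio is arbitrarily close to $1$ for every $E$.

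The other methods compared in [1] lose an unbounded factor.

**Proposition 3.8.** *For small $\sigma$ and every $N$, the worst-case risk $\sup_{\mathcal C_E}\mathbb E\|\hat X-X\|_F^2$ is at least*

1. *$c\,h\,(\log(1/\sigma))^{1/(1+p)}$ if $\hat X$ is a real-affine function of $Y_N$;*
2. *$c\,\sigma^{(4+2p)/(2+4p+p^2)}$ if $\hat X=(Y_N-\nu I)_+$, for every $\nu\ge0$;*
3. *$c\,\sigma^{2/(1+2p)}$ if $\hat X=(Y_N)_+$.*

*Proof.* See Appendix D. ∎

## 4. Results for the gradient regularizer

### 4.1. One transverse dimension

On a slit of width $L$, we have $r_n=(\pi n/L)^2$, so $p=\frac12$, $\kappa=L/\pi$ and $Z=L/\sqrt6$. The minimax risk and the best weight are
$$h\rho(\mathcal C_E)\sim\Big(\frac{L^2E\sigma^2}{2\pi}\Big)^{2/3},\qquad\mu=\Big(\frac{L^4\sigma^4}{48\alpha^2E}\Big)^{1/3}.$$
Estimation is hardest near a partially coherent field of infinite rank, with mode powers proportional to $n^{-4}$.

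### 4.2. Two transverse dimensions

On a connected aperture of area $|\Omega|$, we have $p=1$ and $\kappa=|\Omega|/(4\pi)$. Hence
$$h\rho(\mathcal C_E)\sim E\sigma\sqrt{\frac{|\Omega|}{6\pi r_1}},\qquad\mu=\sigma\sqrt{\frac{|\Omega|}{2\pi\alpha r_1}}.$$
The best weight now depends only on the aperture and the noise level. Estimation is hardest near a fully coherent field, the fundamental mode.

**Table 1.** Asymptotic worst-case risk divided by the minimax risk.

| Method | One dimension | Two dimensions |
|---|---|---|
| Halved penalty | $(3\pi/8)^{2/3}\approx1.115$ | $\sqrt{3/2}\approx1.225$ |
| Matched penalty | $(9\pi^2/32)^{1/3}\approx1.405$ | $\sqrt3\approx1.732$ |
| Any affine estimator | $\ge c\log^{2/3}(1/\sigma)$ | $\ge c\log^{1/2}(1/\sigma)$ |
| Nuclear norm | $\ge c\sigma^{-8/51}$ | $\ge c\sigma^{-1/7}$ |
| No penalty | $\ge c\sigma^{-1/3}$ | $\ge c\sigma^{-1/3}$ |

## 5. Conclusion

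For an ideal apparatus, trace regularization comes within an explicit small factor of the best possible estimator, and this factor depends on $R$ only through the exponent $p$. Halving the penalty on the low modes reduces the factor at no computational cost. In two dimensions it gives an optimal virtual system among those that do not use the energy bound.

We have not determined the best penalty tailored to a single known value of $E$, which may do better than the first row of Table 1. Exact constants for an ill-conditioned apparatus also remain open.

## Appendix A. Proof of Theorem 3.3

The map $M\mapsto M_+$ is $1$-Lipschitz in Frobenius norm. Also, $(U-S)_+=U$ whenever $U,S\succeq0$ and $US=0$.

We use two Gaussian facts [6, Section 10]. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. For a real standard Gaussian matrix $\Gamma$, Gordon's inequality gives $\mathbb E\|S\Gamma T\|\le\|S\|\|T\|_F+\|S\|_F\|T\|$. Applied to the real and imaginary parts of a finite GUE matrix, it yields
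$$\mathbb E\|SGS\|\le4\|S\|\|S\|_F\quad\text{for real diagonal }S.\tag{A.1}$$

**Lemma A.1.** *Let $X\in\mathcal C_E$, and let $P=\operatorname{diag}(\pi_1,\dots,\pi_N)$ be nondecreasing. For $k\ge1$ and $0\le j<n\le N$,*
$$\|X-X_k\|_F^2\le\frac{2E^2}{r_1r_{k+1}},\tag{A.2}$$
$$-\pi_n\le\lambda_n(X_N-P)\le\frac E{(n-j)r_{j+1}}-\pi_{j+1}.\tag{A.3}$$
*In particular, $\lambda_n(X)\le Cn^{-1-1/p}$.*

*Proof.* We have $\sum_{n>j}X_{nn}\le E/r_{j+1}$ and $|X_{in}|^2\le X_{ii}X_{nn}$, which give (A.2). The lower bound in (A.3) follows from $X_N\succeq0$. For the upper bound, delete the first $j$ rows and columns and apply Cauchy interlacing. The $(n-j)$th eigenvalue of the remaining block of $X_N$ is at most its trace divided by $n-j$. For the last claim, take $P=0$ and $j=\lfloor n/2\rfloor$, and let $N\to\infty$. ∎

It follows that $\mathcal C_E$ is compact and that $\operatorname{tr}X^p$ is uniformly continuous on it. Since $\operatorname{tr}RX$ is lower semicontinuous, $F^\alpha_m$ and $\Psi_m$ are upper semicontinuous. For either function $F$, it therefore suffices for the local and global upper bounds to prove
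$$h^{-1}\mathbb E\|\hat X-X\|_F^2\le F(X_k)+\varepsilon_k+o(1)\quad\text{uniformly on }\mathcal C_E\tag{A.4}$$
for each fixed $k$, where $\varepsilon_k\to0$. For the lower bounds it suffices to treat centers with finitely many nonzero entries, because $F^\alpha_m(X_k)\to F^\alpha_m(X)$ and $\Phi(X_k)\to\Phi(X)$. The local lower bounds imply the global ones.

**Lemma A.2.** *Let $\varphi:[0,\infty)\to[0,1]$ be continuous and nonincreasing, with $I(\varphi)=\int_0^\infty\varphi(t)pt^{p-1}dt<\infty$. Then $\mu^p\sum_n\varphi(\mu r_n/a)\le Ca^p$ for all $a,\mu>0$. As $\mu\to0$, the left side tends to $\kappa I(\varphi)a^p$, uniformly for bounded $a$.*

*Proof.* The sum equals $\int_0^\infty\#\{n:r_n\le at/\mu\}\,(-d\varphi(t))$, and $\#\{n:r_n\le s\}\le Cs^p$ for all $s>0$. This gives the bound. Dominated convergence gives the asymptotics as $a/\mu\to\infty$, and the bound takes care of small $a$. ∎

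The functions $(1+t)^{-2}$, $(1-\sqrt t)_+^2$, $(1-\sqrt t)_+$ and $(1-t)_+$ have $I(\varphi)$ equal to $v$, $v_0$, $1/(1+2p)$ and $1/(1+p)$, respectively.

The next lemma represents an approximate invariant subspace as a graph, a standard device in perturbation theory [11]. The first $K$ eigenvalues may lie arbitrarily close to zero.

**Lemma A.3.** *Let $M$ be Hermitian of size $N>K$, with $\lambda_{K+1}(M)<0$. Put $a_i=\lambda_i(M)_+$ for $i\le K$ and $d_n=-\lambda_n(M)$ for $n>K$. Define*
$$s=\sum_{n>K}\frac1{d_n},\qquad\omega=\frac{\sigma^2s}{d_{K+1}},\qquad\mathcal V=2\sigma^2\sum_{i\le K}\sum_{n>K}\Big(\frac{a_i}{a_i+d_n}\Big)^2.$$
*If $\omega\le2^{-12}$, then $(M+\sigma G_N)_+=M_++L+Q$, where $\mathbb EL=0$,*
$$\mathbb E\|L\|_F^2=(1+O(\omega^{1/4}))\mathcal V,$$
$$\mathbb E\|Q\|_F^2\le C\big(\sigma^2K^2+\sigma^4Ks^2+\sigma^2N^2e^{-1/(16\sqrt\omega)}\big).$$
*All constants are absolute.*

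*Proof.* By unitary invariance we may assume $M=(A-A_-)\oplus(-D)$, where $A=\operatorname{diag}(a_i)$, $D=\operatorname{diag}(d_n)$, $A_-\succeq0$ and $AA_-=0$. Write
$$G_N=\begin{pmatrix}G'&B^*\\B&G''\end{pmatrix},\qquad\tilde D=D-\sigma G''.$$
Let $\eta=\omega^{1/4}$, and let $\mathcal G$ be the event $\sigma\|D^{-1/2}G''D^{-1/2}\|\le\eta$. By (A.1), this random variable has mean at most $4\sqrt\omega\le\eta/2$. Its Lipschitz constant is at most $\sigma/d_{K+1}\le\sqrt\omega$. Hence $\mathbb P(\mathcal G^c)\le e^{-1/(8\sqrt\omega)}$.

On $\mathcal G$ we have $(1-\eta)D\preceq\tilde D\preceq(1+\eta)D$. Let $T$ have columns $\sigma(a_i+\tilde D)^{-1}b_i$, where $b_i$ are the columns of $B$. Then $TA+\tilde DT=\sigma B$. Define
$$U=\begin{pmatrix}I\\T\end{pmatrix}A\begin{pmatrix}I&T^*\end{pmatrix},\qquad S=(A_-\oplus0)+\begin{pmatrix}-T^*\\I\end{pmatrix}\tilde D\begin{pmatrix}-T&I\end{pmatrix}.$$
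These matrices are positive semidefinite, $US=0$, and
$$M+\sigma G_N-(U-S)=(\sigma G'+T^*\tilde DT)\oplus(-TAT^*).$$
Let $L$ be the off-diagonal block part of $U$ on $\mathcal G$, and zero otherwise. Since $(U-S)_+=U$, the Lipschitz property gives, on $\mathcal G$,
$$\|Q\|_F\le\sigma\|G'\|_F+\|T^*\tilde DT\|_F+2\|A^{1/2}T^*TA^{1/2}\|_F.$$

The entries of the last two matrices have the form $\sigma^2b_i^*H_{ij}b_j$. Here $H_{ij}$ is a function of $\tilde D$ with $0\preceq H_{ij}\preceq\tilde D^{-1}\preceq2D^{-1}$. Conditionally on $G''$,
$$\mathbb E|b_i^*H_{ij}b_j|^2=\operatorname{tr}H_{ij}^2+\delta_{ij}(\operatorname{tr}H_{ij})^2\le4s/d_{K+1}+4\delta_{ij}s^2.$$
Summing over $i,j$ and using $\mathbb E\|G'\|_F^2=K^2$ gives the first two terms in the bound on $Q$. Off $\mathcal G$, we have $\|Q\|_F\le\sigma\|G_N\|_F$, and Cauchy–Schwarz gives the third.

Finally, given $G''$, the matrix $L$ is linear in $B$ and hence centered. On $\mathcal G$ its conditional second moment is $2\sigma^2\sum_ia_i^2\operatorname{tr}(a_i+\tilde D)^{-2}$. By monotonicity of eigenvalues, this lies between $(1+\eta)^{-2}\mathcal V$ and $(1-\eta)^{-2}\mathcal V$. ∎

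*Proof of Theorem 3.3.* Put $M=X_N-P$. All estimates in Steps 1–3 are uniform in $X\in\mathcal C_E$.

*Step 1: linearization.* Let $K=\lceil h^{-\beta}\rceil$, where $p/(p+2)<\beta<p/2$. Then $hK^{1+2/p}\to\infty$. Apply (A.3) for $n>K$ with $j=\lfloor(1-\delta)n\rfloor$. For fixed $\delta$, the fraction in (A.3) is $o(\mu r_n)$, and $r_{j+1}/r_n\to(1-\delta)^{1/p}$. As $\delta$ is arbitrary, for small $\sigma$ we obtain
$$\tfrac13\mu r_n\le d_n\le\mu r_n\quad(n>K),\qquad d_n=(1+o(1))\mu r_n\quad(r_n>2h^{-3/4}).\tag{A.5}$$
With $\ell=\log(1/h)$, this gives $s\le C\ell h^{-1}K^{1-1/p}$. Since $\sigma^2=h^{1+p}$,
$$\sigma^2K^2=o(h),\qquad\sigma^4Ks^2\le C\ell^2h^{2p-3\beta+2\beta/p},\qquad\omega\le C\ell h^{p-1-\beta+2\beta/p}.$$
At $\beta=p/2$, the last two exponents equal $1+p/2$ and $p/2$. We fix $\beta$ so close to $p/2$ that they exceed $1$ and $0$, respectively. Lemma A.3 then gives $\mathbb E\|Q\|_F^2=o(h)$.

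*Step 2: variance.* Put $U=M_+$, $S=U-M$ and $\Delta=X_N-U=P-S$. Since $SU=0$,
$$\|\Delta\|_F^2=\operatorname{tr}P\Delta-\operatorname{tr}SX_N\le\operatorname{tr}PX_N-\operatorname{tr}PU.$$
Hence
$$\|\Delta\|_F^2\le\mu E,\qquad\operatorname{tr}RU\le2E.\tag{A.6}$$
In particular $a_i=\lambda_i(X)+o(1)$. Also $a_i\le\lambda_i(X)$.

By (A.5) and Lemmas A.1 and A.2, the $i$th inner sum in $\mathcal V$, multiplied by $\mu^p$, is at most $Ci^{-1-p}$. For fixed $i$, it equals $\kappa v\lambda_i(X)^p+o(1)$. Indeed, only $o(\mu^{-p})$ indices have $r_n\le2h^{-3/4}$, and the omitted indices $n>N$ contribute at most $C\mu^{-2}r_N^{p-2}=o(\mu^{-p})$. Summing over $i$,
$$\mathcal V=2\kappa vm^{-p}h\operatorname{tr}X^p+o(h).$$
By (A.2), $\|X-X_N\|_F^2=o(h)$. Since $L$ is centered, we conclude that
$$\mathbb E\|\hat X^{\alpha,m}-X\|_F^2=\|\Delta\|_F^2+2\kappa vm^{-p}h\operatorname{tr}X^p+o(h).\tag{A.7}$$

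*Step 3: bias.* Let $V=U^{1/2}$ and $H=X_N^{1/2}-V$. Then $\Delta=VH+HV+H^2$ and $\Delta V=PV$, so
$$\|\Delta\|_F^2=2\operatorname{Re}\operatorname{tr}(PVH)+\operatorname{tr}(H\Delta H).$$
Let $\Pi$ project onto the modes with $r_n\le h^{-3/4}$, and write $P_1=\Pi P$ and $P_2=P-P_1$. Operator monotonicity of the square root gives $\|H\|\le\|\Delta\|^{1/2}\le Ch^{1/4}$. The energy bounds on $X$ and $U$ give $\|(I-\Pi)H\|_F\le Ch^{3/8}$. As $\Pi\Delta\Pi\preceq P_1$,
$$\operatorname{tr}(H\Delta H)\le\operatorname{tr}(P_1H^2)+2\|\Delta\|_F\|H\|\|(I-\Pi)H\|_F\le\operatorname{tr}(P_1H^2)+Ch^{9/8}.$$
The terms containing $P_1$ add up to $\operatorname{tr}P_1\Delta$. The inequality $4\operatorname{Re}\langle x,y\rangle\le\|x+y\|^2$, applied to $P_2^{1/2}V$ and $P_2^{1/2}H$, gives $2\operatorname{Re}\operatorname{tr}(P_2VH)\le\frac12\operatorname{tr}P_2X_N$. Because $\alpha\ge\frac12$, for fixed $k$ we get
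$$\|\Delta\|_F^2\le\operatorname{tr}\big((P_1+\tfrac12P_2)X_N\big)-\operatorname{tr}P_1U+o(h)\le\alpha\mu(E-\operatorname{tr}RU_k)+o(h).$$
By (A.6), $\operatorname{tr}RU_k=\operatorname{tr}RX_k+o(1)$. Together with (A.7), this proves (A.4).

*Step 4: sharpness.* Let $A\in\mathcal C_E$ have finitely many nonzero entries, and put $E'=E-\operatorname{tr}RA$. If $E'=0$, apply (A.7) at $A$.

Otherwise, let $n$ be the first index with $\alpha\mu r_n^2\ge E'$, and take $X=A+(E'/r_n)e_ne_n^*$. Then $X\in\mathcal C_E$, $X\to A$ and $r_n\asymp h^{-1/2}$. The vector $e_n$ is an eigenvector of $M$ with nonpositive eigenvalue, so $U_{nn}=0$. Thus $\|\Delta\|_F^2\ge(E'/r_n)^2\sim\alpha\mu E'$, and (A.7) gives the matching lower bound. ∎

## Appendix B. Proof of Theorem 3.4

*Upper bound.* Fix $k$ and $m$, and let $\mu=mh$. We estimate the blocks of $X$ separately.

The leading block $X_k$ is estimated by $Y_k$, with risk $\sigma^2k^2=o(h)$.

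The block with both indices above $k$ lies in the class defined by $\operatorname{diag}(r_{k+1},r_{k+2},\dots)$. This operator satisfies Assumption 2.1 with the same $p$ and $\kappa$, and its constant $Z$ tends to zero as $k\to\infty$. By Theorem 3.3 and Proposition 3.2, trace regularization estimates this block with risk at most $(\varepsilon_k+o(1))h$, where $\varepsilon_k\to0$.

It remains to estimate the rows $b_n=(X_{n1},\dots,X_{nk})$ for $n>k$, and their adjoints. We use a matrix form of Pinsker's filter, as in [9], with a weight taken from the data. Put
$$\Lambda=(Y_k)_++\sqrt\sigma\,I,\qquad W_n=\big(I-\sqrt{\mu r_n}\,\Lambda^{-1/2}\big)_+,\qquad\hat b_n=(Y_{n1},\dots,Y_{nk})W_n.$$
The noise in these rows is independent of $\Lambda$. The conditional risk of the two off-diagonal blocks is therefore
$$2\sum_{n>k}\|b_n(I-W_n)\|^2+2\sigma^2\sum_{n>k}\operatorname{tr}W_n^2.\tag{B.1}$$
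On the event $\sigma\|G_k\|_F\le\sqrt\sigma$, we have $X_k\preceq\Lambda\preceq X_k+2\sqrt\sigma I$. A Schur complement then gives $b_n\Lambda^{-1}b_n^*\le X_{nn}$. Since $(I-W_n)^2\preceq\mu r_n\Lambda^{-1}$, the first term of (B.1) is at most $2\mu(E-\operatorname{tr}RX_k)$. By Lemma A.2, the second is $2\kappa v_0m^{-p}h\operatorname{tr}X_k^p+o(h)$.

The complementary event has probability $O(e^{-c/\sigma})$, and (B.1) is always at most $C(1+h\operatorname{tr}\Lambda^p)$. This event thus contributes $o(h)$.

We have proved (A.4) with $F=\Psi_m$, for an estimator depending on $k$ and $m$. Taking the infimum over $m$ gives the local upper bound, and Proposition 3.2 gives the global one.

*Lower bound.* Let $A=A_k\in\mathcal C_E$ and $E'=E-\operatorname{tr}RA$. We may assume $A\ne0$ and $E'>0$, since otherwise $\Phi(A)=0$. The minimizer $m_0$ of $\Psi_m(A)$ satisfies
$$E'=p\kappa v_0m_0^{-1-p}\operatorname{tr}A^p,\qquad\Phi(A)=\frac{2\kappa m_0^{-p}\operatorname{tr}A^p}{1+2p}.$$
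Fix $m>m_0$ and put $\mu=mh$. Write $A=\sum_i\lambda_iu_iu_i^*$ with $\lambda_i>0$ and orthonormal $u_i$. For vectors $\theta_i=\sum_{n>k}\theta_{ni}e_n$, define
$$X(\theta)=\sum_i\lambda_i^{-1}(\lambda_iu_i+\theta_i)(\lambda_iu_i+\theta_i)^*\succeq0.$$
Following Pinsker, let the $\theta_{ni}$ be independent circular complex Gaussians with
$$\mathbb E|\theta_{ni}|^2=\sigma^2w_{ni},\qquad w_{ni}=\big(\sqrt{\lambda_i/(\mu r_n)}-1\big)_+.$$
Only $O(h^{-p})$ of them are nonzero.

The added energy is $\sum r_n|\theta_{ni}|^2/\lambda_i$. It is a sum of independent exponential variables, each with mean $O(h^p)$. Since $(\sqrt t-t)_+=(1-t)_+-(1-\sqrt t)_+$, Lemma A.2 shows that its mean tends to $p\kappa v_0m^{-1-p}\operatorname{tr}A^p<E'$. By Bernstein's inequality, it exceeds $E'$ with probability at most $e^{-ch^{-p}}$.

Also, $w_{ni}\le Ch^{-1/2}$, so $\|\theta\|^2=\sum|\theta_{ni}|^2$ is $O(h^{1/2})$ in every $L^q$ with $q<\infty$. Hence, for fixed $\delta$, the event $X(\theta)\notin\mathbb B(A,\delta)$ has probability smaller than any power of $h$. By projection, we may assume that the estimator takes values in the compact convex set $\mathcal C_E$. This event then contributes $o(h)$ to its Bayes risk.

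Let $x$ be $\sqrt2\operatorname{Re}\theta_{ni}$ or $\sqrt2\operatorname{Im}\theta_{ni}$, with $w_{ni}>0$. These variables are coordinates of $X(\theta)$ along orthonormal Hermitian matrices, and $x$ has prior variance $\sigma^2w_{ni}$. The Fisher information of $Y$ about $x$ is
$$\mathcal I=\sigma^{-2}\|\partial_xX(\theta)\|_F^2\le\sigma^{-2}(1+C\|\theta\|^2).$$
The van Trees inequality [5] states that a Gaussian prior of variance $a$ forces $\mathbb E(\hat x-x)^2\ge(\mathbb E\mathcal I+1/a)^{-1}$. Apply it conditionally on the other coordinates, use Jensen's inequality, and sum. The Bayes risk is at least
$$(1-o(1))\,2\sigma^2\sum_{n,i}\frac{w_{ni}}{1+w_{ni}}=(1-o(1))\,2\sigma^2\sum_{n,i}\big(1-\sqrt{\mu r_n/\lambda_i}\big)_+\sim\frac{2\kappa m^{-p}\operatorname{tr}A^p}{1+2p}\,h.$$
Letting $m\downarrow m_0$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.6

We first show that, near a coherent field, any penalty acts as a mixture of scalar filters. We then average over the power of the field.

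Put $\mu=mh$ and $t_n=\mu r_n$. Fix $T>1$ and let $J=\{n:1\le t_n\le T\}$. For $n\in J$, set
$$\lambda=t_n,\qquad E'=4p\kappa vm^{-1-p}\lambda^p,\qquad\theta=\pm\sqrt{\mu E'}\,e_n,$$
$$X=\lambda^{-1}(\lambda e_1+\theta)(\lambda e_1+\theta)^*.$$
This field has energy $r_1\lambda+E'$ and lies within $O(\sqrt h)$ of $\lambda e_1e_1^*$. The hypothesis gives
$$h^{-1}\mathbb E\|\hat X-X\|_F^2\le2\kappa vm^{-p}\gamma(1+p)\lambda^p+o(1).\tag{C.1}$$
This bound is uniform in $n\in J$: along any sequence on which $\lambda$ converges, apply the hypothesis at the limit with a slightly larger energy. The stochastic orders below are uniform in the same sense.

*Step 1: reduction to scalar filters.* A prime on a matrix will denote its compression to $\operatorname{span}(e_2,\dots,e_N)$. Let $g$ and $q$ be the first columns of $G_N$ and $P$ below the diagonal. Put
$$\tilde D=P'-\sigma G',\qquad D=\tilde D_+,\qquad W=\lambda(\lambda+D)^{-1},$$
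and extend $W$ by zero to the indices above $N$. Then $W$ is independent of $g$.

Interlacing and the hypothesis at $X=0$ give $\|D-\tilde D\|\le\|(\sigma G_N-P)_+\|=O_{\mathbb P}(\sqrt h)$. Write $\hat Xe_1=\hat\lambda e_1+x$ with $x\perp e_1$. By (C.1), the quantities $\hat\lambda-\lambda$, $x$ and $X'-\hat X'$ are also $O_{\mathbb P}(\sqrt h)$.

The identity $(Y_N-P-\hat X)\hat Xe_1=0$ implies
$$(\hat\lambda+\tilde D)x=\hat\lambda(\theta+\sigma g-q)+(X'-\hat X')x,$$
where $\theta$ is omitted if $n>N$. Replacing $\hat\lambda+\tilde D$ by $\lambda+D$ costs $O_{\mathbb P}(h)$. Solving the equation and using $\hat\lambda/\lambda=1+O_{\mathbb P}(\sqrt h)$, we obtain $x=W(\theta+\sigma g-q)+O_{\mathbb P}(h)$. Thus, with $\zeta=Wq+(I-W)\theta$,
$$\|\hat X-X\|_F^2\ge2\|x-\theta\|^2=2\|\sigma Wg-\zeta\|^2+o_{\mathbb P}(h).$$

Condition on $G'$. Then $|\langle Wg,\zeta\rangle|=O_{\mathbb P}(1)\|\zeta\|$, so
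$$2\sigma|\langle Wg,\zeta\rangle|\le h^{p/2}\|\zeta\|^2+O_{\mathbb P}(h^{1+p/2}).$$
If $\Pi$ projects onto the indices in $J$, then
$$\sigma^2\|Wg\|^2\ge\sigma^2\|\Pi Wg\|^2=\sigma^2\operatorname{tr}\Pi W^2+o_{\mathbb P}(h),$$
because the conditional variance is at most $\sigma^4|J|=o(h^2)$. Finally, the average of $\|\zeta\|^2$ over the two signs of $\theta$ is at least $\|(I-W)\theta\|^2$.

The average of the two losses is therefore at least
$$2\sigma^2\operatorname{tr}\Pi W^2+2\|(I-W)\theta\|^2-o_{\mathbb P}(h).$$
The two main terms are bounded by a deterministic $Ch$, and the loss is nonnegative. We may thus take expectations with an error $o(h)$.

Let $\nu_j$ be the expected spectral measure of $D$ at $e_j$, with $\nu_j=\delta_\infty$ for $j>N$. Comparing with (C.1) and dividing by $2\kappa vm^{-p}$, we get
$$\gamma(1+p)t_n^p+o(1)\ge\frac{\mu^p}{\kappa v}\sum_{j\in J}\int\Big(\frac{t_n}{t_n+z}\Big)^2d\nu_j(z)+4pt_n^p\int\Big(\frac z{t_n+z}\Big)^2d\nu_n(z).\tag{C.2}$$

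*Step 2: averaging over scales.* The measures $(\mu^p/\kappa)\sum_{n\in J}\delta_{t_n}$ converge weakly to $pt^{p-1}dt$ on $[1,T]$. The convergence is uniform over uniformly bounded, equi-Lipschitz test functions. Multiply (C.2) by $\mu^pt_n^{-2p}/\kappa$ and sum over $n$. This gives
$$\gamma(1+p)p\log T+o(1)\ge\frac{\mu^p}\kappa\sum_{j\in J}\int\left[\frac1v\int_1^T\Big(\frac t{t+z}\Big)^2\frac{p\,dt}{t^{1+p}}+\frac{4p}{t_j^p}\Big(\frac z{t_j+z}\Big)^2\right]d\nu_j(z).$$
Keep only the indices with $1/\delta\le t_j\le\delta T$. For these, the bracket is at least $t_j^{-p}\varphi_\delta(z/t_j)$, where
$$\varphi_\delta(y)=\frac1v\int_\delta^{1/\delta}\Big(\frac s{s+y}\Big)^2\frac{p\,ds}{s^{1+p}}+\frac{4py^2}{(1+y)^2}.$$
Hence $\gamma(1+p)\log T\ge\log(\delta^2T)\min\varphi_\delta$. Letting $T\to\infty$ gives $\gamma(1+p)\ge\min\varphi_\delta$.

The functions $\varphi_\delta$ are continuous on the compact interval $[0,\infty]$. As $\delta\downarrow0$, they increase to
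$$\varphi(y)=y^{-p}+\frac{4py^2}{(1+y)^2},$$
so their minima increase to $\min\varphi$.

The derivative $\varphi'(y)$ has the sign of $\log\big(8y^{p+2}/(1+y)^3\big)$. This expression is concave in $\log y$ and crosses zero upward at $y=1$. Thus $\varphi$ decreases on $(0,1)$, then increases, and possibly decreases again. For $p\ge\frac13$, it follows that
$$\min\varphi=\min\{\varphi(1),\varphi(\infty)\}=\min\{1+p,4p\}=1+p.$$
Therefore $\gamma\ge1$. ∎

## Appendix D. Proof of Proposition 3.8

Write $\varrho$ for the worst-case risk. For $i<n$ and $|\zeta|=1$, let
$$u=\sqrt{E/2}\,\big(r_i^{-1/2}e_i+\zeta r_n^{-1/2}e_n\big).$$
The field $X=uu^*$ belongs to $\mathcal C_E$ and has $|X_{in}|^2=E^2/(4r_ir_n)$.

*Affine estimators.* The set $\mathcal S=\{(i,n):i<n,\ r_ir_n\le T\}$ has size $\asymp T^p\log T$. Choose $(i,n)\in\mathcal S$ and $\zeta$ uniformly and independently. The $2|\mathcal S|$ corresponding real orthonormal coordinates of $X$ are centered and uncorrelated with all other coordinates. Each has variance $a\ge E^2/(4T|\mathcal S|)$, so any affine estimator has mean squared error at least $a\sigma^2/(a+\sigma^2)$ on it.

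Take $T=c(\sigma^2\log(1/\sigma))^{-1/(1+p)}$, with $c$ small enough that $a\ge\sigma^2$. Then $\varrho\ge\sigma^2|\mathcal S|$, which is claim 1.

*The estimator $(Y_N-\nu I)_+$.* The pair $(1,N+1)$ gives $\varrho\ge cN^{-1/p}$, that is,
$$N\ge c\varrho^{-p}.\tag{D.1}$$

**Case I: $\nu\le\sigma\sqrt N/2$.** Take $X=0$. By symmetry, $\mathbb E\|(\sigma G_N)_+\|_F^2=\sigma^2N^2/2$. Hence $\sqrt\varrho\ge\sigma N/\sqrt2-\nu\sqrt N\ge\sigma N/5$. With (D.1), this gives $\varrho\ge c\sigma^{2/(1+2p)}$. It proves claim 3, and also claim 2 in this case.

**Case II: $\nu>\sigma\sqrt N/2$.** Let $\Pi$ project onto the first $k\le N$ modes. Take $X=\lambda\Pi$, with $\lambda\le\nu$ and $\lambda kr_k\le E$. Put $\Delta=\hat X-X$ and $S=\Delta+\nu I-\sigma G_N$. The identity $\hat XS=0$ gives
$$\lambda\Pi(\nu I-\sigma G_N)=-\lambda\Pi\Delta-\Delta S.$$
By (A.1), Markov's inequality and symmetry, with probability at least $\frac14$ we have both $\|G_N\|\le16\sqrt N$ and $\operatorname{tr}\Pi G_N\le0$. On this event, the left side has Frobenius norm at least $\lambda\nu\sqrt k$. Since $S$ is the negative part of $X+\sigma G_N-\nu I$, we also have $\|S\|\le33\nu$. Thus $\|\Delta\|_F\ge\lambda\sqrt k/34$, and
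$$\varrho\ge ck\lambda^2.$$
The same bound holds for $k>N$, because the additional diagonal entries are estimated by zero.

Choose $\lambda=\min\{\sigma\sqrt N/2,\,E/r_1\}$ and the largest $k$ with $\lambda kr_k\le E$. Then $k\ge c\lambda^{-p/(1+p)}$. So either $\varrho\ge c$, or
$$\varrho^{(2+2p)/(2+p)}\ge c\sigma^2N\ge c\sigma^2\varrho^{-p}$$
by (D.1). Solving for $\varrho$ gives claim 2. ∎
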